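# Sound and Exact Gradual Verification of Concurrent Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradual verifier proves what it can from partial specifications and leaves the rest to run-time checks. Zimmerman, DiVincenzo and Aldrich proved such a verifier, based on symbolic execution, sound for sequential programs with indivisible permissions. We prove soundness for a revised calculus that adds fractional permissions, threads and semaphores, under an interleaving semantics in which each step is atomic with its checks. Checked executions are free of data races. The checks are also exact: they fail only when a requirement of the program is violated.

We then study the gradual guarantees, which say that making a specification less precise introduces no errors. Our verifier satisfies the static guarantee. We show that the dynamic guarantee fails for every monitor that fixes each transfer of ownership when it happens. It holds for a lazy monitor, provided one of the two programs compared has no contract or invariant whose imprecision is hidden inside a predicate. A preprocessing step ensures this condition. Given the footprints of the formulas involved, the lazy monitor's verdict is computable with polynomially many arithmetic operations.

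## 1 Introduction

Separation logic [Reynolds 2002] and implicit dynamic frames [Smans et al. 2012] make heap reasoning modular by tracking who owns each location. With fractional permissions [Boyland 2003] and resource invariants [O'Hearn 2007], the same discipline rules out data races. Its cost is that every transfer of ownership must be specified. Gradual verification [Bader et al. 2018] lowers this cost. A programmer may write an *imprecise* formula `? * φ`, and obligations that depend on the missing part become run-time checks.

Wise et al. [2020] developed this idea for recursive heap structures. DiVincenzo et al. [2025] implemented it with symbolic execution, omitting the checks that can be discharged statically. Zimmerman, DiVincenzo and Aldrich [2024], henceforth ZDA, formalized that design and proved progress and preservation. Torek et al. [2026] extended the proof to unfolding expressions and pure functions.

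ZDA (§9) leave open fractional permissions, concurrency and the gradual guarantees. These problems interact. In their semantics, a callee with an imprecise precondition receives every permission that the caller's proof does not rely on. This is reasonable while the caller waits. At a fork, however, both threads keep running, and `?` does not say which of them needs what. We show that no rule for making this decision at the fork satisfies the dynamic guarantee.

We therefore prove soundness for every way of resolving `?` that leaves the sender the permissions its proof retains. A monitor can then leave the choice open, and stop the program only when no choice explains the run so far. Throughout, threads interleave and a step is atomic together with its checks.

The contributions are as follows.

- **Soundness and exactness (Theorems 1–3).** We prove progress, preservation and race freedom for a gradual verifier with recursive predicates, fractional permissions, threads and semaphores. Progress becomes an equivalence: the optimized checks pass if and only if the step's full requirement holds.
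- **An impossibility result (Theorem 4).** No eager monitor satisfies the dynamic gradual guarantee, even on race-free programs.
- **The gradual guarantees (Theorem 5).** The static guarantee holds for all programs. The dynamic guarantee holds for the lazy monitor when either program is *explicit*, meaning that no contract or invariant is imprecise only through a predicate. This covers every weakening of a fully verified program.
- **Algorithms for the lazy monitor (Theorems 6 and 7).** Its verdict is a network flow problem. With fractional permissions and no specifications, it is exactly a happens-before race detector.

## 2 CGVL

We call our language CGVL. Its verifier adapts that of ZDA, from whom we take the two symbolic heaps, the imprecision flag and exclusion frames.

### 2.1 Definition

Permission *amounts* lie in a totally ordered abelian group 𝔸 with a least positive element ε and a distinguished element 1 ≥ ε. Reading needs ε and writing needs 1. Two instances matter.

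- 𝔸 = ℤ, with ε = 1, gives the indivisible permissions of ZDA.
- 𝔸 = ℚ + ℤε, ordered lexicographically, gives all fractions together with an infinitesimal read permission in the style of Leino and Müller [2009].

```
e ::= literal | x | e.f | op(ē) | ite(e, e, e)
φ ::= e | acc(e.f, e) | p(ē) | φ * φ | if e then φ else φ
ψ ::= φ | ? * φ
s ::= a finite sequence of statements of the forms
      x = e | x.f = e | x = alloc(S) | assert ψ
    | fold p(ē) | unfold p(ē) | if e then s else s
    | while e invariant ψ do s | y = m(ē)
    | fork m(ē) | release c(ē) | acquire c(x̄)
```

The second argument of `acc` is an amount. The conditional `ite` evaluates only the branch it takes, so it expresses `&&` and `||`.

A program Π declares structs, predicates p with formulas body(p), methods m with code and formulas pre(m) and post(m), and semaphores c with formulas inv(c). It also has an entry statement, whose postcondition is `true`.

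The statement `release c(ē)` deposits a token labelled by c and the values of ē. The statement `acquire` waits for a token with a given label and removes it. A lock is a semaphore released once initially. A join is an acquire of a token that the child releases last.

Programs are well typed, operators are total, and variables start with default values. Parameters are never assigned. Declared formulas mention only their parameters, and postconditions may also mention `result`. Every precise formula outside an `assert` is self-framed (§3.2).

A formula is *completely precise* if `?` occurs neither in it nor in any predicate body reachable from it. The *boundary formulas* are the method contracts, loop invariants and semaphore invariants. A program is **explicit** if each boundary formula is completely precise or has the form `? * φ`.

### 2.2 Representation

Terms t, q, u are built from literals and symbols using the operators.

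- A *permission* is ⟨f,t,q⟩, for amount q of the location t.f, or a predicate instance ⟨p,t̄⟩.
- A *chunk* is ⟨f,t,q,u⟩, which also records the value u, or a predicate instance.
- A *check* is a boolean term or a list Θ of permissions that must be owned together.
- A *symbolic state* σ has an imprecision flag ι, a path condition π, a store γ from variables to terms, and two lists of chunks. Chunks of the *precise heap* H are owned together. Each chunk of the *optimistic heap* O is owned, but may overlap any other chunk.

We write π ⊢ t when a fixed prover shows that π implies t. The prover is sound, terminating and deterministic. It need not be complete.

The verifier is a collection of procedures that update σ and *emit* checks. Emitting does nothing if π ⊢ false. There are four primitives.

- **split t** continues along two paths, one with π ∧ t and one with π ∧ ¬t.
- **prove t** emits t unless π ⊢ t, and then conjoins t to π.
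- **u ← v** deterministically picks a symbol u that is new on the current path. The annotation v names the run-time value that u stands for. It is used only in §4.
- **add κ** appends the chunk κ to H, with one exception. If κ = ⟨f,t,q,u⟩ and H contains ⟨f,t′,q′,u′⟩ with π ⊢ t = t′, then q′ becomes q′ + q and u = u′ is conjoined to π.

Whenever several chunks match, the first is used.

### 2.3 Evaluating expressions

The procedure eval(e) returns a term. Literals, variables and operators are translated directly, from left to right. For `ite`, it evaluates the condition, splits on it, and evaluates the selected branch.

For e.f, let t = eval(e). If H or O contains ⟨f,t′,q,u⟩ with π ⊢ t = t′, return u. Otherwise emit [⟨f,t,ε⟩], take u ← t.f, put ⟨f,t,ε,u⟩ in O, and return u.

### 2.4 Consuming and producing formulas

First, collect proves the boolean part of a formula and lists its permissions.

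```
collect(e)             prove eval(e); return []
collect(acc(e.f, e′))  t := eval(e); q := eval(e′); prove q > 0
                       return [⟨f,t,q⟩]
collect(p(ē))          return [⟨p, eval(ē)⟩]
collect(φ₁ * φ₂)       return collect(φ₁) followed by collect(φ₂)
collect(if e …)        split eval(e); collect the selected branch
collect(? * φ)         ι := true; return collect(φ)
```

A chunk ⟨f,t′,q′,u⟩ *covers* ⟨f,t,q⟩ if π ⊢ t = t′ ∧ q ≤ q′. To *reduce* it is to replace q′ by q′ − q if π ⊢ q < q′, and otherwise to delete it. A predicate chunk covers an instance of the same predicate with provably equal arguments, and is reduced by deletion.

For a list X of chunks, X|θ keeps those that certainly do not overlap θ. If θ = ⟨f,t,q⟩, these are the field chunks ⟨f′,t′,…⟩ with f′ ≠ f or π ⊢ t ≠ t′. If θ is a predicate instance, X|θ is empty.

```
take(Θ)     for each θ in Θ:
              if a chunk of H covers θ: reduce it
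              else: H := H|θ
                    if no chunk of O covers θ, mark θ as missed
              O := O|θ
            if some θ was missed, emit Θ

consume(ψ)  take(collect(ψ))
            if ψ is imprecise, empty H and O
```

The procedure produce(ψ) runs like collect(ψ), with two changes. It emits no checks. It also adds each permission to H as soon as it is computed, using add; a field permission ⟨f,t,q⟩ is given the value u ← t.f.

To consume or produce a declared formula *at* t̄ is to do so with γ temporarily mapping its parameters to t̄.

### 2.5 Executing statements

Except at a `while`, the verifier first evaluates the statement's operands to t or t̄. It then acts as follows.

| Statement | Action |
|---|---|
| `x = e` | γ(x) := t |
| `x.f = e` | take([⟨f,γ(x),1⟩]); add ⟨f,γ(x),1,t⟩ |
| `x = alloc(S)` | u ← the new reference; γ(x) := u; add ⟨f,u,1,default⟩ for each field f of S |
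| `if e …` | split t; continue with the selected branch |
| `assert ψ` | consume(ψ); restore the previous H and O |
| `fold p(ē)` | consume(body(p)) at t̄; add ⟨p,t̄⟩ |
| `unfold p(ē)` | take([⟨p,t̄⟩]); produce(body(p)) at t̄ |
| `y = m(ē)` | consume(pre(m)) at t̄. On return: u ← the result; produce(post(m)) at t̄,u; γ(y) := u |
| `fork m(ē)` | consume(pre(m)) at t̄ |
| `release c(ē)` | consume(inv(c)) at t̄ |
| `acquire c(x̄)` | produce(inv(c)) at t̄ |
| `while e invariant ψ do s` | consume(ψ); for each x assigned in s, take uₓ ← x and set γ(x) := uₓ; go to the loop head |
| end of a body | consume its postcondition or loop invariant |

At a *loop head* with state σ, produce ψ in a copy of σ with empty heaps, and call the result σ_b. Then add the chunks of H(σ), append O(σ) to O, and split on eval(e). The false path continues after the loop. The true path enters the body, with its heaps replaced by those of σ_b.

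At a call, fork or release, the *retained state* is the state after consume. On entry to a loop body it is σ. Its chunks form the **exclusion frame**: the verifier goes on relying on them, so they must not be given away.

### 2.6 Modularly verifying programs

The entry statement is explored from the empty state, which has ι false and π true. Each method is explored from the empty state after binding its parameters to new symbols and producing its precondition. A path steps over calls and stops at the end of a body, so the exploration is finite. The program is **accepted** if no check is emitted while ι is false.

Apart from the new features, our rules differ from ZDA's in four main ways.

- Formulas are evaluated with short-circuiting. Otherwise `? * (x == null || x.f == 0)` would require access to `x.f` when `x` is null, and checks would not be exact.
- One check Θ replaces their ownership and separation checks.
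- Static failure is rejection, where they emit an unsatisfiable check ⊥.
- The flag ι is set before an imprecise formula is consumed, and loop bodies inherit it (see §6.1).

### 2.7 Example

```
semaphore done(x) invariant ? * true
m(x) requires acc(x.f, 1/2) ensures true
  { result = x.f; release done(x) }

x = alloc(Cell); x.f = 7; fork m(x);
assert x.f == 7; acquire done(x); x.f = 8
```

After the fork the parent retains ⟨f,u,1/2,7⟩, which proves the assertion. The only check is [⟨f,u,1⟩], before the last write. If the invariant is `acc(x.f, 1/2)`, the two halves merge and this check disappears. If instead the precondition is weakened to `? * true`, both threads' reads are checked, and nothing specifies how the fork should divide the permission.

## 3 Executing CGVL

We now give a semantics that tests every requirement in full. It does not depend on the verifier.

### 3.1 Representation

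A heap h is a total map from locations to values. An environment ρ maps variables to values. A *mask* is a finitely supported map from locations to nonnegative amounts, and [l ↦ q] is the mask with q at l and 0 elsewhere. Order, sum and maximum (∨) are pointwise, and α ≤ 1 means that α(l) ≤ 1 for all l. We adjoin a greatest element ∞, absorbing for + and ∨.

A *frame* has a mask, an environment, remaining statements and an exit formula. A *thread* is a stack of frames. A *token* has a label (c, v̄) and a mask. A *state* consists of a heap, the set of allocated references, the threads and the tokens. Initially nothing is allocated, and one frame with mask 0 runs the entry statement.

### 3.2 Footprints

Fix h and ρ, and write ⟦e⟧ for the value of e. The mask rd(e) gives ε to each location read in evaluating e. The mask rd(φ) is the maximum of rd(e) over the expressions evaluated in φ, following only the selected branches and not entering predicate bodies.

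An *interpretation* J maps predicate instances to masks or ∞. Define

- own(e) = 0 if ⟦e⟧ is true, and ∞ otherwise;
- own(acc(e.f, e′)) = [⟦e⟧.f ↦ ⟦e′⟧] if ⟦e′⟧ > 0, and ∞ otherwise;
- own(p(ē)) = J(p, ⟦ē⟧);
- own(φ₁ * φ₂) = own(φ₁) + own(φ₂);
- own of a conditional as own of its selected branch.

The *footprint* is

  fp_J(φ) = fp_J(? * φ) = own(φ) ∨ rd(φ).

Let I⁰ be constantly ∞, and let Iⁿ⁺¹(p, v̄) be the footprint of body(p) at v̄ under Iⁿ. Since ∞ is absorbing, a finite value never changes as n grows. Let I be the eventual value, and write fp for fp_I. Then I(p, v̄) is fp(body(p)) at v̄. A formula ψ is satisfied by a mask α when fp(ψ) ≤ α.

A precise φ is *self-framed* if, for every h and ρ, own(φ) ≤ 1 implies rd(φ) ≤ own(φ) under I.

### 3.3 Executing statements

A step advances the top frame of one thread. Let α be that frame's mask. The step *asserts* at most one formula:

- `acc(x.f, 1)` for a write to `x.f`;
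- ψ for `assert ψ`, and for a `while` or loop head with invariant ψ;
- body(p) for a fold or unfold, pre(m) for a call or fork, and inv(c) for a release, each at the argument values;
- the exit formula when no statements remain.

The step's **demand** D is the maximum of the footprint of that formula and rd of its operands. A loop condition is an operand of the loop head. The step requires D ≤ α.

A *transfer* for the asserted formula ψ is any mask δ with

  fp(ψ) ≤ δ ≤ α,  and δ = fp(ψ) if ψ is completely precise.

Assignments and conditionals have their usual effects. An `assert`, `fold` or `unfold` has no effect, and a `while` moves to its loop head. The remaining steps are these.

- Allocation picks an unallocated reference, initializes its fields, and adds amount 1 of each field to α.
- A call, fork or release subtracts a transfer δ from α. The mask δ goes to a new top frame, a new thread or a new token, respectively. A new method frame has exit formula post(m).
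- A loop head with a false condition leaves the loop. With a true condition, it subtracts a transfer δ and pushes a frame for the body. That frame has mask δ, the current environment, and the invariant as its exit formula.
- An acquire removes a matching token and adds its mask to α.
- A finished frame is popped. A transfer δ is added to the frame below, if there is one, and everything else is discarded. A caller receives the result. A frame waiting on a loop body receives the body's environment and is again at the loop head.

An *execution* is a finite sequence of steps from the initial state. A *trace* is such a sequence with all masks, formulas and conditions on masks erased. It records the schedule, the allocated references and the tokens taken.

### 3.4 Data races

*Happens-before* [Lamport 1978] is the transitive closure of three kinds of pairs: consecutive steps of one thread, a fork and the child's first step, and a release and the acquire that takes its token.

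A step with a finite demand D *accesses* l if D(l) > 0. This includes reads made by specifications. A trace is *race free* if every access to l happens after the allocation of l, and every write to l is ordered with every other access to l.

## 4 Correspondence

### 4.1 Run-time checks

Following Khoo et al. [2010] and ZDA, we relate symbols to values by a *valuation* V. Each frame carries a pair (σ, V), which is updated by *replay*. At each step we perform the action of §2.5, bind each u ← v to the run-time value of v, and take the side of each split that is true under V.

A new method frame starts as in §2.6, with its parameter symbols bound to the arguments. A waiting frame keeps its retained state, and a waiting caller also keeps its argument terms t̄. When a loop body ends, the frame below rebinds each uₓ to the new value of x.

Replay always selects exactly one of the verifier's paths. It depends only on the trace, and not on the masks. The existence of a matching path, which is ZDA's second progress theorem, is thus built into the definition.

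Given h and V, we extend fp to symbolic objects.

- For ⟨f,t,q⟩ it is [V(t).f ↦ V(q)] if V(q) > 0, and ∞ otherwise.
- For ⟨f,t,q,u⟩ it is the same if h(V(t).f) = V(u), and ∞ otherwise.
- For ⟨p,t̄⟩ it is I(p, V(t̄)), and for a list it is the sum.
- For a boolean term t it is 0 if V(t) is true, and ∞ otherwise.

A check r **passes** if fp(r) ≤ α in the state before the step.

### 4.2 Valid states

Let

  claim(σ) = fp(H) ∨ ⋁_{κ∈O} fp(κ).

We say σ **holds at** α if V(π) is true, V(γ(x)) = ρ(x) for all x, and claim(σ) ≤ α.

A step with retained state σ *respects its exclusion frame* if claim(σ) ≤ α − δ. A step without a retained state does so vacuously.

A state, with the data carried by replay, is **valid** if the following hold.

- **(V1)** The masks of all frames and tokens sum to at most 1, and to 0 at unallocated locations.
- **(V2)** For each frame with mask α, we have r ≤ α and its symbolic state holds at α − r. Here r is the footprint of the invariant if the frame is a top frame at a loop head, and r = 0 otherwise.
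- **(V3)** Each token labelled (c, v̄) has a mask that satisfies inv(c) at v̄.
- **(V4)** The argument terms of each waiting caller denote the values of its callee's parameters.

## 5 Soundness

The theorems of this section hold for every 𝔸 and every program, whether or not it is accepted. Proofs not given in the text are in Appendix A.

**Theorem 1 (Exact progress).** Consider the next step of any thread in a valid state. Let α be the top frame's mask and D the demand.

(a) The step's checks pass if and only if D ≤ α.

(b) If they pass, the step can be taken so as to respect its exclusion frame, unless it is an acquire with no matching token. When a transfer for ψ is needed, δ = fp(ψ) works. If there is a retained state σ and ψ is not completely precise, δ = α − claim(σ) also works.

**Theorem 2 (Preservation).** The initial state is valid. Every step from a valid state that respects its exclusion frame leads to a valid state.

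**Theorem 3 (Race freedom).** The trace of every execution is race free.

A **checked execution** is defined like an execution, but the requirement D ≤ α is replaced by two others: the step's checks pass, and it respects its exclusion frame. Induction on length gives the following.

**Corollary 1.** The checked executions are exactly the executions that respect their exclusion frames. Their states are valid and their traces are race free.

The setting of ZDA is the case of one thread, 𝔸 = ℤ, and the largest possible δ at every transfer. For our rules, their progress and preservation statements are that case of Theorems 1(b) and 2. The "if" direction of Theorem 1(a) has no counterpart in their work.

## 6 The gradual guarantees

The gradual guarantees [Siek et al. 2015] compare a program with a less precise version of it. Write ψ ⊑ ψ′ if either ψ′ = ψ, or ψ′ is imprecise and, for every heap, environment and interpretation J,

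  fp_J(ψ) ≤ 1 implies fp_J(ψ′) ≤ fp_J(ψ).

So one may add `?` while dropping conjuncts or lowering amounts. Write Π ⊑ Π′ if the programs differ only in their formulas, and corresponding formulas are related by ⊑. Predicate bodies may be weakened too.

### 6.1 Two obstacles

The first obstacle is in ZDA's rules. Take a method with precondition `x > 0` and an imprecise postcondition. Let it contain a loop with invariant `true` whose body asserts `x > 0`. The assertion is proved statically. Now weaken the precondition to `? * true`. Their rule SVerifyLoopBody resets the imprecision flag, so the assertion yields the unsatisfiable check ⊥. Letting loop bodies inherit ι avoids this failure.

The second obstacle cannot be removed by adjusting the verifier. Call a monitor *eager* if it fixes each transfer as a function of the program and the trace so far, and stops the program exactly when a check fails under the resulting masks. The function need not be computable.

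**Theorem 4.** There are accepted, explicit programs Π₁, Π₂ ⊑ Π₃, all of whose traces are race free, with the following property. Every eager monitor stops Π₃ on some trace that it allows for Π₁ or Π₂.

*Proof.* Let Ψ be `acc(x.f, 1)` in Π₁, `true` in Π₂, and `? * true` in Π₃.

```
semaphore c() invariant ? * true
m(x) requires Ψ ensures ? * true { acquire c(); x.f = 2 }

release c(); x = alloc(Cell); fork m(x); acquire c(); x.f = 1
```

Both threads set ι before any check is emitted, so all three programs are accepted. There is only one token, so at most one write occurs, and it happens after the fork. Hence there are no races. The token's mask is 0, because it is released before anything is allocated.

Let τ₁ be the trace in which the child takes the token and writes. Let τ₂ be the trace in which the parent does. In Π₁ and Π₂ the fork's transfer is forced. By Theorem 1(a), the monitor allows τ₁ for Π₁ and τ₂ for Π₂.

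The two traces agree up to and including the fork, so in Π₃ the monitor picks the same δ for both. But τ₁ needs δ(x.f) = 1, and τ₂ needs δ(x.f) = 0. ∎

### 6.2 Lazy ownership

A trace is **admitted** if it is the trace of some checked execution. The *lazy monitor* stops the program just before the first step that would make its trace inadmissible. It never undoes a program step, since masks influence neither the heap nor replay. By Corollary 1, every admitted trace is race free and meets all its demands under one consistent choice of transfers.

**Theorem 5 (Gradual guarantees).** Let Π ⊑ Π′.

(a) If Π is accepted, then Π′ is accepted.

(b) Suppose that Π or Π′ is explicit. Then every execution of Π is, with the same masks, a checked execution of Π′. In particular, every trace admitted for Π is admitted for Π′.

Let Π^? be obtained by prefixing `? *` to every boundary formula that is precise but not completely precise. It is explicit and has the same executions as Π.

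**Corollary 2.** The traces admitted for Π^? are exactly the traces of executions of Π, whatever prover is used. Moreover, Π ⊑ Π′ implies Π^? ⊑ Π′^?. So a verifier that first applies this transformation satisfies both guarantees for all programs.

The transformation can increase the number of checks. It amounts to the first repair that ZDA consider, and set aside for this reason, in their §8.3.

The hypothesis of Theorem 5(b) cannot simply be dropped. Take 𝔸 = ℤ and this variant of ZDA's unsoundness example.

```
predicate any() = ? * true
mk()   requires true  ensures Ψ        { result = alloc(Cell) }
set(x) requires any() ensures ? * true { unfold any(); x.f = 1 }

fold any(); x = mk(); y = set(x)
```

Let Ψ be `? * result.f == 0` in Π and `? * acc(result.f, 1)` in Π′. Since ε = 1, we have Π ⊑ Π′. In Π the chunk for `x.f` is optimistic and is dropped at the call to `set`, so the permission can be transferred. In Π′ the chunk is precise and joins the exclusion frame, so the write is not admitted.

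### 6.3 Implementation

The bounds below count additions, subtractions and comparisons in 𝔸. They exclude the computation of footprints. That computation can diverge on a predicate with an infinite unrolling.

**Theorem 6.** Suppose the footprints of a trace's checks, boundary formulas and retained chunks are given.

(a) Admission of a trace with n steps can be decided with O(n³) operations per location.

(b) If at most k frames and tokens are live at any time, admission can be decided online. The monitor stores O(2ᵏ) amounts per location and uses O(2ᵏ) operations per step and location, independently of n.

Reads, writes and assertions that were discharged statically add no constraint to either algorithm. The last theorem describes the two extremes of precision.

**Theorem 7.**

(a) If Π contains no `?` and is accepted, then it has no checks and all its traces are admitted. Hence every Π′ with Π ⊑ Π′ is accepted and is never stopped by the lazy monitor.

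(b) Let 𝔸 = ℚ + ℤε. Suppose every boundary formula of Π is `? * true`, and Π has no `assert`, `fold` or `unfold`. Then a trace is admitted if and only if it is race free.

Part (a) establishes, for our calculus, the property that ZDA describe as open in their §9.

## 7 Future work

The proofs are not mechanized, and we have not implemented the monitor. An implementation must make each check atomic with its step, or justify a weaker discipline. Weak memory and deadlock are outside our model. We also do not treat quantifiers, or the unfolding expressions and pure functions of Torek et al. [2026]. Finally, we do not know whether the state in Theorem 6(b) can be made polynomial in k while remaining independent of n.

## 8 Related work

ZDA is the closest work, and Torek et al. [2026] give the most recent extension of its soundness theorem that we know of. Their extension enriches the specification language and is orthogonal to ours. Bader et al. [2018] and Wise et al. [2020] prove gradual guarantees for sequential verifiers based on weakest preconditions. The former has no heap predicates, and the latter checks every obligation at run time. Liu [2024] outlines a design of fractional permissions for a gradual verifier. We know of no earlier soundness proof for a concurrent gradual verifier, and no earlier proof of the gradual guarantees for one based on symbolic execution.

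Dardinier et al. [2025] mechanize the soundness of symbolic execution for a core of Viper with fractional permissions, and connect it to concurrent separation logic. They do not consider imprecision.

Dynamic and gradual ownership disciplines for concurrency include those of Martin et al. [2010] and Westbrook et al. [2012]. They enforce sharing policies, whereas our formulas also express functional properties of recursive structures.

Treating permissions as unknowns is an established idea. Terauchi [2008] infers fractions statically by linear programming. Lin et al. [2023] solve for permissions along symbolic executions of dataflow programs. Refining a set of possible justifications at run time is the role of evidence in Garcia et al. [2016]. The Goldilocks race detector [Elmas et al. 2007] tracks the threads and locks through which ownership could pass. Our monitor combines these ideas with the checks and exclusion frames of a gradual verifier. Its online form uses polymatroids [Edmonds 1970].

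## 9 Conclusion

Gradual verification with symbolic execution extends soundly to interleaved threads with fractional permissions, and its optimized checks can be made exact. Concurrency does change how ownership must be tracked, because fixing transfers eagerly is incompatible with the dynamic gradual guarantee. Leaving them open recovers that guarantee for explicit programs, and for all programs after preprocessing.

## Appendix A. Proofs

Procedures are run by replay in a fixed heap and environment. Binding a new symbol does not change the meaning of earlier terms, so we write V for all the successive valuations. While V(π) is true, π ⊢ t implies that V(t) is true. In particular π ⊬ false, so every emit takes effect.

### A.1 Cross-cutting lemmas

**Lemma 1 (Locality).** Suppose rd(e), fp(ψ) or I(p, v̄) has a finite value d in h, and h′ agrees with h wherever d is positive. Then it has the same value in h′, and in the first case so does e. Consequently, if σ holds at α and h′ agrees with h wherever α is positive, then σ holds at α in h′.

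*Proof.* For expressions, use structural induction: the same locations are read and the same values are found.

Next prove the claim for Iⁿ and for footprints under Iⁿ, by induction on n with an inner induction on the formula. Every expression evaluated and every predicate instance reached contributes a mask at most d. So each has the same value in h′, and the same branches are selected. Any finite value under I is attained under some Iⁿ.

The last claim follows because each chunk of σ has a footprint at most α, and a field chunk's footprint is positive at its location. ∎

**Lemma 2 (Adding).** If V(π) is true and fp(H) and fp(κ) are finite, then add κ keeps V(π) true and increases fp(H) by fp(κ).

*Proof.* This is immediate if κ is appended. If it is merged, the two chunks denote the same location. Both record its value in h, so the new equation is true, and their amounts add. ∎

### A.2 Evaluation

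**Lemma 3.** Let σ hold at α. The checks of eval(e) pass at α if and only if rd(e) ≤ α. In that case the result denotes ⟦e⟧, the new state holds at α, and H is unchanged.

*Proof.* Use induction on e, treating subexpressions in evaluation order. If a check of a subexpression fails, its reads are not bounded by α, and both sides of the equivalence are false. Otherwise the state still holds at α and the induction continues. This handles literals, variables and operators. It also handles `ite`, because the split follows the true value of the condition.

For e.f, we may now assume V(t) = ⟦e⟧. Put l = ⟦e⟧.f. If a chunk is found, its footprint is finite and at most α. So it records h(l), and α(l) > 0, which means α(l) ≥ ε.

Otherwise the new check says exactly that α(l) ≥ ε. If it passes, the new optimistic chunk has footprint [l ↦ ε] ≤ α. ∎

### A.3 Consume

**Lemma 4.** Let σ hold at α, and let collect(ψ) return Θ. If one of its checks fails, then fp(ψ) ≰ α. If all pass, then rd(ψ) ≤ α, own(ψ) = fp(Θ), the amounts in Θ are positive, and the new state holds at α. Here own and rd ignore a leading `?`.

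*Proof.* Use induction on ψ, in evaluation order, with Lemma 3 for expressions. The check of `prove t`, if there is one, passes exactly when V(t) is true. If there is none, V(t) is true by soundness of the prover. A false boolean atom or a nonpositive amount makes own(ψ) = ∞. A true one keeps V(π) true.

Each listed permission has the footprint that own assigns to its atom. Concatenation adds footprints, and splits select the same branches as own. ∎

**Lemma 5.** Let σ hold at α, and let the amounts in Θ be positive. The checks of take(Θ) pass if and only if fp(Θ) ≤ α. In that case the new state holds at α − fp(Θ).

*Proof.* If a permission is missed, the emitted check is precisely fp(Θ) ≤ α. So assume that either nothing is missed or fp(Θ) ≤ α. It suffices to show, after each prefix Θ₀, that β = α − fp(Θ₀) is a mask and that the state holds at β.

Let θ be the next permission, and put d = fp(θ). If a chunk κ of either heap covers θ, then d ≤ fp(κ) ≤ β. If θ is missed, then d ≤ β follows from fp(Θ) ≤ α. So β − d is a mask.

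The footprint of every chunk that survives restriction by θ is supported where d is zero, and there β − d = β. This handles O, and also H when H is restricted. Otherwise a chunk of H is reduced. That lowers fp(H) by at least d, and any remainder has a positive amount. ∎

**Lemma 6.** Let σ hold at α ≤ 1. The checks of consume(ψ) pass if and only if fp(ψ) ≤ α. In that case V(π) stays true. If also ψ is imprecise or self-framed, the new state holds at α − fp(ψ).

*Proof.* Lemmas 4 and 5 give the equivalence, and show that the state after take holds at α − own(ψ). If ψ is self-framed, then own(ψ) ≤ 1 gives fp(ψ) = own(ψ). If ψ is imprecise, the heaps are emptied and the claim is 0. ∎

### A.4 Produce

**Lemma 7.** If σ holds at α and fp(ψ) ≤ δ for a mask δ, then the state after produce(ψ) holds at α + δ.

*Proof.* Let d be the sum of own over the atoms visited so far. We maintain that the state holds at α + δ and that fp(H) ≤ α + d.

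Each expression met has rd at most δ. By Lemma 3 at α + δ, its suppressed checks would pass. So it is evaluated correctly and the invariant is kept. The atoms visited are therefore those summed by own(ψ), which gives d ≤ own(ψ) ≤ δ.

Since own(ψ) is finite, boolean atoms are true and amounts are positive. Hence V(π) stays true. Each added chunk has the footprint of its atom, so Lemma 2 keeps fp(H) ≤ α + d. ∎

### A.5 Progress

*Proof of Theorem 1.* (a) Away from a loop head, the state holds at α ≤ 1 by (V1) and (V2). Apply Lemma 3 to the operands. If their checks pass, apply Lemma 5 for a write or unfold, and Lemma 6 for any other asserted formula. For an unfold, use I(p, v̄) = fp(body(p)). No other part of an action emits a check.

At a loop head, (V2) gives r = fp(ψ) ≤ α, and σ holds at α − r. Its copy with empty heaps holds at 0, so σ_b holds at r by Lemma 7. By Lemma 2, the combined state holds at α. By Lemma 3, the checks pass exactly when rd(e) ≤ α. Since r ≤ α, this is equivalent to D ≤ α.

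(b) By (a), the demand is met, so fp(ψ) is a transfer. A retained state σ holds at α − fp(ψ), by Lemma 6 or, at a loop head, by (V2). Hence fp(ψ) ≤ α − claim(σ). Both ends of this interval respect the exclusion frame. ∎

### A.6 Preservation

We prove a version for two programs, which is needed again for Theorem 5. Theorem 2 is the case Π′ = Π.

**Lemma 8.** Let Π ⊑ Π′. Take steps in Π, but replay the verifier of Π′. Compute all footprints with the predicates of Π, and use the invariants of Π in (V2) and (V3). Under these conventions the initial state is valid, and every step from a valid state that respects its exclusion frame leads to a valid state.

*Proof.* The initial state is clearly valid.

The procedures eval, take, consume and produce never look up a predicate body. So Lemmas 1–7 apply to formulas of Π′ with the interpretation of Π. Let ψ be a formula of Π and ψ′ its counterpart. Either ψ′ = ψ, or ψ′ is imprecise with fp(ψ′) ≤ fp(ψ) whenever fp(ψ) ≤ 1. Lemmas 6 and 7 therefore give two facts.

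- **(C)** If σ holds at α ≤ 1 and fp(ψ) ≤ α, then consume(ψ′) keeps V(π) true. Outside an `assert`, the new state holds at α − fp(ψ).
- **(P)** If σ holds at α and fp(ψ) ≤ δ ≤ 1, then the state after produce(ψ′) holds at α + δ.

*Condition (V1).* Allocation adds 1 at locations where the total was 0. Other steps only move or discard amounts.

*Frames and tokens not involved in the step.* Only allocation and writes change the heap. Allocation changes locations where all masks vanish. A write to l requires α(l) ≥ 1, so all other masks vanish at l by (V1). In both cases Lemma 1 preserves (V2) and (V3). Condition (V4) persists because parameters are never assigned.

*Frames and tokens involved in the step.* Since D ≤ α, Lemma 3 shows that the operands are evaluated correctly and that the state still holds at α. The loop head is treated separately below.

1. *Variable assignment and conditional.* The store or path condition is updated in agreement with the step.

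2. *Write to l.* By Lemma 5, the state after take holds at α − [l ↦ 1]. This mask vanishes at l, so the state also holds there in the new heap, by Lemma 1. The added chunk has footprint [l ↦ 1] in the new heap. Apply Lemma 2.

3. *Allocation.* The old state holds in the new heap by Lemma 1. The added chunks account exactly for the added amounts, by Lemma 2.

4. *Assert.* V(π) is true by (C), and the restored heaps have their previous claim.

5. *Fold and unfold.* Put d = I(p, v̄) ≤ α. For a fold, (C) gives a state that holds at α − d, and the added chunk has footprint d. For an unfold, Lemma 5 gives a state that holds at α − d, and (P) applies with δ = d.

6. *Call, fork and release.* The retained state has a true path condition by (C). Its claim is at most α − δ because the exclusion frame is respected. A new method frame starts from a state that holds at 0, so it holds at δ by (P). A new token satisfies (V3) because fp(ψ) ≤ δ. A new waiting caller satisfies (V4) by Lemma 3.

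7. *Acquire.* Apply (P), using (V3) and (V1) for the token's mask.

8. *While.* By (C), the state holds at α − fp(ψ). The symbols uₓ are bound to the current values. This is (V2) at the loop head.

9. *Loop head.* Put r = fp(ψ). By (P), σ_b holds at r. By (V2) and Lemmas 2 and 3, the combined state holds at α after the condition is evaluated, and the split agrees with the step. This settles the false path. On the true path, the body has that store and path condition, and its claim is claim(σ_b) ≤ r ≤ δ. The waiting frame's state σ holds at α − δ because the exclusion frame is respected.

10. *End of a method with a waiting caller.* The postcondition has footprint at most δ in the callee's environment. By (V4), that environment agrees with V(t̄) and V(u) on the parameters and `result`. Apply (P) to the caller's state. Both γ and ρ are then updated at y with the result.

11. *End of a loop body.* Let the waiting frame have state σ and mask β. The body's environment differs from the waiting one only at variables assigned in the body. The symbols uₓ occur in σ only as the store entries of those variables. So rebinding them makes the store agree with the new environment, and changes neither V(π) nor claim(σ) ≤ β. The invariant's new footprint r satisfies r ≤ δ. Hence σ holds at β + δ − r, which is (V2).

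12. *End of a thread.* The frame disappears, and nothing remains to prove. ∎

### A.7 Race freedom

Fix a trace and a location l. Introduce a variable for the amount of l in each successive mask of each frame, and in each token, transfer and discarded remainder. By §3.3, each step relates these variables by at most two equations of the forms

  a = a′,  a = a′ + b,  a + b = a′,  a + 1 = a′,

with inputs on the left and outputs on the right. The last form occurs only at the allocation of l. Apart from the initial mask, which is 0, each variable is an output of exactly one equation and an input of at most one.

Take the equations as nodes and the variables as edges, and lead the edges that are never used as inputs to a sink. Call this acyclic network N_l. The masks of an execution form a nonnegative flow in N_l. Its only supply is one unit at the allocation of l. Every edge between different steps goes forward in happens-before.

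*Proof of Theorem 3.* Let S be a set of steps closed under happens-before predecessors. No edge enters S from another step. Summing the equations in S shows that the edges leaving S carry a total of 1 if S contains the allocation of l, and 0 otherwise.

Suppose a step b accesses l, and let S be the set of its predecessors. The edge carrying the top frame's mask into b has a positive amount and leaves S. So S contains the allocation.

Now suppose a writes l, a different step b accesses l, and the two are unordered. Let S be the set of steps that happen before a or b. It contains neither a nor b. The edges carrying the top frames' masks into a and b are distinct and both leave S. Together they carry at least 1 + ε, a contradiction. ∎

### A.8 The gradual guarantees

Let Π ⊑ Π′. Write I′, fp′ and claim′ for quantities computed with the predicates of Π′.

**Lemma 9.** If I(p, v̄) ≤ 1, then I′(p, v̄) ≤ I(p, v̄). If ψ ⊑ ψ′ and fp(ψ) ≤ 1, then fp′(ψ′) ≤ fp(ψ).

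*Proof.* We show by induction on n that I′ ≤ Iⁿ at every instance where Iⁿ ≤ 1. This is vacuous for n = 0.

Suppose Iⁿ⁺¹(p, v̄) ≤ 1, and let B and B′ be the bodies of p in Π and Π′. Every instance reached in B has Iⁿ ≤ 1. So the induction hypothesis gives fp′(B) ≤ Iⁿ⁺¹(p, v̄) ≤ 1. Using B ⊑ B′ with J = I′, we get

  I′(p, v̄) = fp′(B′) ≤ fp′(B) ≤ Iⁿ⁺¹(p, v̄).

This proves the first claim. The same two comparisons give fp′(ψ′) ≤ fp′(ψ) ≤ fp(ψ). ∎

*Proof of Theorem 5(a).* Suppose a path of the verifier of Π′ emits a check while ι is false. The flag is never reset along a path, and it is set before any part of an imprecise formula is processed. So every formula processed up to this point is precise, and is therefore identical in Π.

The verifier is deterministic apart from splits. Hence the verifier of Π has the same path and emits the same check with ι false. So Π is not accepted. ∎

*Proof of Theorem 5(b).* If ψ′ is completely precise in Π′, then ψ = ψ′ and all predicate bodies reachable from it are the same in both programs. So it is completely precise in Π, with the same footprint. Thus, whichever of the two programs is explicit, we have:

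**(E)** Every boundary formula that is precise in Π′ is completely precise in Π.

Take an execution of Π. Its masks are at most 1, since amounts are created only by allocation. By Lemma 9, each demand in Π′ is at most the corresponding demand in Π. By Lemma 9 and the previous paragraph, each transfer is also a transfer in Π′. So we have an execution of Π′. By Corollary 1, it remains to show that it respects the exclusion frames of Π′.

We show by induction that all its states are valid under the conventions of Lemma 8. Consider a step from such a state, with retained state σ and boundary formulas ψ ⊑ ψ′.

- If ψ′ is imprecise, the heaps of σ are empty. At a loop head, they were emptied at the `while`. So claim(σ) = 0.
- If ψ′ is precise, then δ = fp(ψ) by (E). By (C), or by (V2) at a loop head, claim(σ) ≤ α − fp(ψ) = α − δ.

In both cases claim(σ) ≤ α − δ, so Lemma 8 continues the induction. Steps without a retained state need no argument. Finally, Lemma 9 gives claim′(σ) ≤ claim(σ) ≤ α − δ, as required. ∎

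*Proof of Corollary 2.* We have Π ⊑ Π^?, and Π^? is explicit. Theorem 5(b) and Corollary 1 give the first claim.

For the second, prefixing `?` does not change a footprint. So the required relation holds at every position where Π′^? is imprecise. Positions other than boundary formulas are untouched. A boundary formula that is precise in Π′^? is completely precise in Π′. It is then the same completely precise formula in Π, and is unchanged in Π^?. ∎

### A.9 The lazy monitor

*Proof of Theorem 6(a).* Replay depends only on the trace. So the footprints of checks and boundary formulas, and the claims of retained states, are constants. If one of them is ∞, the trace is not admitted.

Otherwise, masks form a checked execution exactly when, for each l, they form a nonnegative flow in N_l that satisfies these conditions at l:

- α ≥ fp(r) for each check r;
- δ ≥ fp(ψ) for each transfer, with equality if ψ is completely precise;
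- α − δ ≥ claim(σ) for each retained state σ.

Each condition bounds a single edge, since α − δ is the sender's next mask. Different locations are independent. The network has O(n) nodes and edges, and we may add the upper bound 1 to every edge.

Feasibility of a flow with lower and upper bounds reduces to one maximum-flow problem of the same order of size [Ford and Fulkerson 1962]. Shortest augmenting paths solve a problem with v nodes and m edges in O(vm²) operations, independently of the capacities [Edmonds and Karp 1972]. Both arguments use only addition, subtraction and comparison, so they apply in 𝔸. ∎

*Proof of Theorem 6(b).* Fix l, and call the live frames and tokens *holders*. Let X be the set of vectors of their current amounts, over all solutions of the constraints so far. Let ↓X be the set of nonnegative vectors that lie below a member of X.

While X is nonempty, we maintain a monotone submodular function F on sets of holders, with F(∅) = 0, such that

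  ↓X = P(F) := { x ≥ 0 : x(S) ≤ F(S) for all S }.

Here x(S) is the sum of x over S, and submodular means F(S) + F(T) ≥ F(S∪T) + F(S∩T). Initially F = 0. Write S+a for S∪{a}. We use five operations.

| Operation | New function F′(S) |
|---|---|
| create b with amount d | F(S∖{b}), plus d if b ∈ S |
| discard a | F(S), for a ∉ S |
| split a arbitrarily into a and a new b | F(S with b replaced by a) |
| merge b into a | F(S+b) if a ∈ S, and F(S) otherwise |
| withdraw d from a | fail if F({a}) < d; otherwise min(F(S), F(S+a) − d) |

Each step is a bounded sequence of these operations, with boundedly many temporary holders.

- A lower bound d on a holder is a withdrawal of d, a creation with d, and a merge back.
- A transfer withdraws fp(ψ)(l) and creates a recipient with that amount. If ψ is not completely precise, it then splits the sender and merges the new part into the recipient.
- Allocation, acquire and the rest of a frame's exit are creations, merges and discards.

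If an operation can take x to y, and x̃ ≥ x, then it can take x̃ to some ỹ ≥ y. So the downward closure of its image of X depends only on ↓X. It remains to check that the image of P(F) has downward closure P(F′), and that F′ has the required properties.

*Create, discard and split.* The equality follows by comparing the defining inequalities and using monotonicity. The properties of F′ are immediate for create and discard. For split, replacing b by a preserves unions, and sends an intersection into the intersection of the images. Monotonicity and submodularity of F then give submodularity of F′.

*Withdraw.* The image consists of the x ≥ 0 with x(S) ≤ F(S) for a ∉ S and x(S) ≤ F(S) − d for a ∈ S. It is empty if F({a}) < d. Otherwise it contains 0, and it equals P(F′) because x(S) ≤ x(S+a).

In that case F′ is monotone and F′(∅) = 0. For submodularity, write F′(S) as the minimum of F(S∪U) − |U|d over U ⊆ {a}. Let U and W be minimizers for S and T. Then

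  F(S∪U) + F(T∪W) ≥ F(S∪T∪U∪W) + F((S∩T)∪(U∩W)).

Subtracting (|U| + |W|)d = (|U∪W| + |U∩W|)d gives F′(S) + F′(T) ≥ F′(S∪T) + F′(S∩T).

*Merge.* The map that adds b to the sets containing a preserves unions and intersections, so F′ has the required properties. The image of P(F) clearly lies in P(F′).

Conversely, let y ∈ P(F′). With S and T ranging over sets of holders other than a and b, put

  A = min_S (F(S+a) − y(S)),  B = min_T (F(T+b) − y(T)).

Both are nonnegative by monotonicity. For minimizers S and T, submodularity gives

  A + B ≥ [F((S∪T)+a+b) − y(S∪T)] + [F(S∩T) − y(S∩T)] ≥ y_a.

Set x_a = min(A, y_a) and x_b = y_a − x_a, so that x_b ≤ B. Let x agree with y elsewhere. Then x ∈ P(F), and x merges to y.

Since P(F) always contains 0, the constraints for l are solvable exactly when no withdrawal fails. The table for F has O(2ᵏ) entries, and each operation updates each entry at constant cost. ∎

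*Proof of Theorem 7(a).* The flag ι is never set, so acceptance means that no check is emitted. By Theorems 1 and 2, masks can be chosen step by step along any trace. The program is explicit, so the last claim follows from Theorem 5. ∎

*Proof of Theorem 7(b).* Admitted traces are race free by Corollary 1. Conversely, let a trace be race free. The program is explicit, so by Theorem 5(b) with Π′ = Π it suffices to construct an execution.

Here the demand at l is 1 for a write to l, ε for any other access to l, and 0 otherwise. In particular, an acquire has demand 0. Every transfer may be any mask below α, except at the end of the entry statement, where everything is discarded.

An amount can therefore be routed along any chain of the pairs that generate happens-before. It stays with the top frame through calls, loop entries and exits. It joins the transfer of a fork or release exactly when the chain leaves the thread there. A route may also *end*, by following its current thread until that thread or the trace finishes. Sums of such routes satisfy the equations of N_l, provided the amounts balance at the steps where routes meet.

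Fix l. If l is not allocated, it is not accessed, and we use the zero flow. Otherwise let w₀ be its allocation. By race freedom, w₀ and the writes w₁, …, wₘ to l form a chain in happens-before. Every other access to l lies between two consecutive members of this chain, or after wₘ.

Suppose j such accesses lie between wᵢ and wᵢ₊₁. Route ε from wᵢ through each of them to wᵢ₊₁. Route the remaining 1 − jε from wᵢ to wᵢ₊₁ along any chain. This amount is positive because ε is infinitesimal. After wₘ do the same, but let the routes end.

Exactly one unit leaves each wᵢ, and exactly one unit reaches each write. Every other access receives at least ε. Doing this for each location gives an execution. ∎
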